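# Approximate multiplication of hyperbolic octonions and their N-dimensional analogues with 3N real multiplications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cariow, Cariowa and Knapiński multiply two hyperbolic octonions with 26 real multiplications and 92 real additions. Their algebra is the 8-dimensional member of a Cayley–Dickson-type family of dimensions $N=2^n$, for which the best known methods use $O(N\log N)$ multiplications. We show that in this family a product can be approximated to any prescribed accuracy with $3N$ real multiplications, not counting multiplications by fixed constants. For every real Cayley–Dickson algebra with parameters $\pm1$, $9N/2$ multiplications suffice in the same sense. Every approximate bilinear algorithm for these algebras needs $(2-o(1))N$ multiplications, so linear growth is optimal. We also derive an exact algorithm with $O(N\log N/\log\log N)$ multiplications, and reduce the total number of operations for an exact hyperbolic octonion product from 118 to 88.

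## 1. Introduction

Hypercomplex numbers allow a multichannel sample to be processed as a single quantity. The price is paid in multiplication, which takes $N^2$ real multiplications in dimension $N$ when the definition is followed literally. It is therefore natural to ask how far this number can be reduced, and how it must grow with $N$.

For the hyperbolic octonions, Cariow, Cariowa and Knapiński [1] reduced 64 multiplications to 26. They split the matrix of the product into a block-symmetric part, which Hadamard transforms diagonalize, and sparse corrections. Related algorithms use 28 multiplications for the split-octonions [2] and a quadratic number in higher dimensions [3]. Jain [4] has placed the bilinear complexity of the ordinary octonions between 18 and 25. For general $N$ the closest result is due to Lemley [5, 6], who multiplies Cayley–Dickson numbers with $O(N\log N)$ multiplications. We know of no earlier bound of smaller order, either for exact algorithms or for approximate algorithms in the sense of [7].

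In this paper we show that the sparse corrections can be dispensed with when approximation is allowed. Three diagonally scaled block-symmetric matrices are enough for the hyperbolic octonions, and three remain enough in every higher dimension. We prove that the resulting number of multiplications is optimal to within a factor $3/2+o(1)$, and we also lower the order of growth for exact algorithms.

## 2. Preliminary Remarks

Let $N=2^n$ with $n\ge3$, and put $t=N/2$. We identify an index $u=\sum_{i=1}^n u_i2^{i-1}$ with its string of bits and write $\oplus$ for bitwise addition modulo 2. A *table* is a real function $\sigma(u,v)$. It defines the multiplication $e_ue_v=\sigma(u,v)e_{u\oplus v}$, so the product of $\sum x_ue_u$ and $\sum b_ve_v$ has the coordinates

$$y_w=\sum_{u\oplus v=w}\sigma(u,v)\,x_ub_v. \tag{1}$$

A triple $(u,v,w)$ with $u\oplus v=w$ is called a *cell* of the table.

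The Cayley–Dickson algebra with parameters $\gamma_1,\dots,\gamma_n\in\{1,-1\}$ is obtained from $\mathbb R$ by $n$ doublings. The $i$-th doubling supplies the $i$-th bit of the index and follows the rules

$$(a,b)(c,d)=(ac+\gamma_i\bar db,\ da+b\bar c),\qquad \overline{(a,b)}=(\bar a,-b). \tag{2}$$

Its product has the form (1), and distinct imaginary units anticommute [8].

We call a table *hyperbolic* if it agrees with the Cayley–Dickson table for the parameters $(-1,-1,1,\dots,1)$ on every cell in which the index $t$ does not occur. On the remaining cells it may be arbitrary. This freedom is needed to cover [1], whose table is

$$[\sigma(u,v)]_{u,v=0}^{7}=\begin{bmatrix}
+&+&+&+&+&+&+&+\\
+&-&+&-&+&+&-&+\\
+&-&-&+&+&+&+&-\\
+&+&-&-&+&-&+&+\\
+&-&-&-&+&+&+&+\\
+&-&-&+&-&+&+&-\\
+&+&-&-&-&-&+&+\\
+&-&+&-&-&+&-&+
\end{bmatrix}. \tag{3}$$

Table (3) differs from the split-octonion table given by (2) in twelve cells, all of which contain the index 4. Thus both tables are hyperbolic.

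A *bilinear algorithm with $r$ multiplications* forms $r$ products of a linear form in $x$ and a linear form in $b$, and returns linear combinations of them. Multiplications by fixed constants are not counted. The least $r$ for which (1) can be computed in this way is the rank $R(\sigma)$. The least $r$ for which (1) is a limit of maps of rank at most $r$ is the border rank $\underline R(\sigma)$. With $\underline R(\sigma)$ multiplications one can reach any prescribed accuracy on bounded inputs. Both ranks are taken over $\mathbb R$.

We shall prove the following statements.

**Theorem 1.** *Every hyperbolic table satisfies $\underline R(\sigma)\le3N$. Every Cayley–Dickson table satisfies $\underline R(\sigma)\le 9N/2$.*

**Theorem 2.** *For hyperbolic and Cayley–Dickson tables, $R(\sigma)=O(N\log N/\log\log N)$, with an absolute constant.*

**Theorem 3.** *For hyperbolic and Cayley–Dickson tables, $\underline R(\sigma)\ge\left(2-\frac{2}{n-1}\right)(N-2)$.*

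**Proposition 4.** *The product with table (3) can be computed exactly with 36 real multiplications and 52 real additions, if multiplications by powers of two are neglected as in [1].*

## 3. Synthesis of the algorithms

### 3.1. The signs of the table

For $u\ne0$ let the *level* $\ell(u)$ be the position of the lowest nonzero bit of $u$, and put $\ell(0)=n$. The indices of level $n$ are then $0$ and $t$. We write

$$u_{<j}=(u_1,\dots,u_{j-1}),\qquad \pi_j(u)=(-1)^{u_1+\dots+u_j}.$$

Consider a cell whose indices do not all lie in $\{0,t\}$. Two of them have the same level $d$. The third, which we call *deep*, has a level $j>d$. We number the positions in the cell by $1,2,3$ modulo 3. The cell has *type* $i$ if its deep index stands in position $i+2$. The indices in positions $i$ and $i+1$ are then denoted by $p$ and $q$. They satisfy $p_{<j}=q_{<j}\ne0$, and $p_j\neq q_j$ unless the deep index is $0$.

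For a Cayley–Dickson table put

$$\tau(u,v)=\sigma(u,v)\,\pi_n(u)\,\pi_n(v)\prod_{i=1}^n\gamma_i^{u_iv_i}. \tag{4}$$

We evaluate $\tau$ bit by bit, in the manner of Bales [9].

**Lemma 1.** *If $u,v,w$ are nonzero, then $\tau(u,v)=\pi_j(p)$. For $u\ne0$ we have $\tau(u,0)=\tau(0,u)=-\tau(u,u)=\pi_n(u)$.*

*Proof.* Let $\kappa(0)=1$ and $\kappa(v)=-1$ for $v\ne0$. Append to $(u,v)$ one of the pairs of bits $(0,0)$, $(0,1)$, $(1,0)$, $(1,1)$. By (2), the new value of $\sigma$ is, respectively,

$$\sigma(u,v),\qquad \sigma(v,u),\qquad \kappa(v)\sigma(u,v),\qquad \gamma_i\kappa(v)\sigma(v,u).$$

Since distinct imaginary units anticommute, $\tau$ acquires the following factor.

| Indices read so far | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $v=0$ | $1$ | $-1$ | $-1$ | $1$ |
| $v\neq0$, $u\in\{0,v\}$ | $1$ | $-1$ | $1$ | $-1$ |
| $u,v,u\oplus v$ nonzero | $1$ | $1$ | $1$ | $1$ |

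Suppose that $u,v,w$ are nonzero. By the last row, the bits after the $j$-th contribute nothing. There are three cases.

- If $v$ is deep, each bit $k\le j$ contributes $(-1)^{w_k}$, so $\tau=\pi_j(w)$.
- If $u$ is deep, each bit $k\le j$ contributes $(-1)^{v_k}$, so $\tau=\pi_j(v)$.
- If $w$ is deep, the bits $k<j$ together contribute $-\pi_{j-1}(u)$ and the $j$-th contributes $-(-1)^{u_j}$, so $\tau=\pi_j(u)$.

In each case $\tau=\pi_j(p)$. The values on cells with a zero index are read from the first two rows in the same way. ∎

Fix a type $i$ and a pair $D=\{p,p\oplus t\}$ other than $\{0,t\}$. The cells whose indices in positions $i$ and $i+1$ both lie in $D$ form a $2\times2$ array, which we call a *block*. The deep index is $0$ on its diagonal and $t$ off its diagonal. We call $\theta$ a *tree table* if it has the following two properties.

**(A)** There are real functions $\omega_1,\omega_2,\omega_3$ of bit strings such that $\theta=\omega_i(p_{<j})(p_j-q_j)$ on every cell of type $i$ with no index in $\{0,t\}$.

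**(B)** Every block of $\theta$ has trace zero.

By Lemma 1, $\tau$ is a tree table, with $\omega_i(p_{<j})=-\pi_{j-1}(p)$.

**Lemma 2.** *Let $\sigma$ be hyperbolic and let $s(u)=\pi_n(u)(-1)^{u_1u_2}$. Then $\theta(u,v)=s(u)s(v)\sigma(u,v)$ is a tree table.*

*Proof.* Properties (A) and (B) involve only cells without the index $t$. On such cells (4) gives $\theta=\tau\chi$, where

$$\chi=(-1)^{u_1v_1+u_2v_2+u_1u_2+v_1v_2}.$$

If $j\ge3$, then $\chi$ is determined by the type of the cell and by $p_{<j}$. If $j=2$, direct substitution gives $\chi=1$ for each of the three types. This proves (A). Property (B) holds because $\chi$ does not depend on the $n$-th bits. ∎

### 3.2. Decomposition into three scaled dyadic matrices

To *scale* a table means to multiply it by a function $A(u)B(v)C(w)$. The all-ones table defines the dyadic convolution, whose matrix is diagonalized by the Hadamard matrix $\mathbf H_N=\mathbf H_2^{\otimes n}$. Let $\mathcal T$ be the closure of the set of tables of the form

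$$\sum_{l=1}^{3}A_l(u)B_l(v)C_l(w),\qquad w=u\oplus v. \tag{5}$$

The set $\mathcal T$ is preserved by scaling.

**Lemma 3.** *Every tree table belongs to $\mathcal T$.*

*Proof.* We first bring the cells containing $0$ or $t$ into a convenient form. Call a block *balanced* if its trace equals the sum of its off-diagonal entries. For $\eta\ne0$, scale the table by one factor $\eta$ for each occurrence of $t$ in a cell. By (B), each block can then be balanced by changing one diagonal entry by $O(\eta)$. Undoing the scaling does not affect these diagonal entries, and gives a table that tends to the original one as $\eta\to0$. It therefore suffices to treat a table $\theta$ that satisfies (A) and has balanced blocks.

For each $p\notin\{0,t\}$ choose $\varphi_1(p),\varphi_2(p),\varphi_3(p)$ so that $\varphi_i(p)+\varphi_{i+1}(p)$ is the diagonal entry at $p$ of the block of type $i$. These are three independent linear equations. Subtracting $\varphi_i(p)+\varphi_{i+1}(q)$ from a balanced block leaves a zero diagonal and opposite off-diagonal entries. We may thus define $\omega_i$ on nonzero strings of length $n-1$ so that, on every cell of type $i$,

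$$\theta=\omega_i(p_{<j})(p_j-q_j)+\begin{cases}0,&j<n,\\ \varphi_i(p)+\varphi_{i+1}(q),&j=n.\end{cases} \tag{6}$$

On $\{0,t\}$ choose the $\varphi_i$ so that $\theta=\varphi_1(u)+\varphi_2(v)+\varphi_3(w)$ on the four remaining cells. This is possible because $1,(-1)^{u_n},(-1)^{v_n},(-1)^{w_n}$ span all functions on these cells.

Next we describe a supply of tables in $\mathcal T$. For arbitrary real functions $f_i,F_i$ put

$$\Gamma=F_1(u)+F_2(v)+F_3(w)+f_1(u)f_2(v)+f_2(v)f_3(w)+f_3(w)f_1(u). \tag{7}$$

This is the coefficient of $\lambda^2$ in

$$\Pi(\lambda)=\big(1+\lambda f_1(u)+\lambda^2F_1(u)\big)\big(1+\lambda f_2(v)+\lambda^2F_2(v)\big)\big(1+\lambda f_3(w)+\lambda^2F_3(w)\big).$$

By a familiar device of approximate algorithms [7, 10],

$$\Gamma=\lim_{\lambda\to0}\frac{\Pi(\lambda)+\Pi(-\lambda)-2}{2\lambda^2}\in\mathcal T .$$

We now choose the six functions in (7). For $z,z'\in\mathbb R^3$, with subscripts taken modulo 3, define

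$$Q_i(z)=\tfrac12\,(z_{i+1}z_{i+2}-z_iz_{i+1}-z_iz_{i+2}),\qquad E_i(z,z')=Q_i(z)+Q_{i+1}(z')+z_iz'_{i+1}.$$

Then $E_i(z,z)=0$ for all $z$ and all three values of $i$. Fix $z^\circ=(1,2,3)$. The derivative of $E_i$ with respect to $z$ at $(z^\circ,z^\circ)$, in the direction $\delta$, is

$$L_i(\delta)=\tfrac12(\alpha_i+\alpha_{i+1}-\alpha_{i+2}),\qquad \alpha_i=(z^\circ_{i+1}-z^\circ_{i+2})\,\delta_i .$$

These three derivatives can be prescribed independently. For a nonzero bit string $\rho$ of length at most $n-1$ put

$$\delta_i(\rho)=\frac{\omega_i(\rho)+\omega_{i+2}(\rho)}{z^\circ_{i+1}-z^\circ_{i+2}}.$$

Then $L_i(\delta(\rho))=\omega_i(\rho)$ for $i=1,2,3$.

Let $\varepsilon>0$ be small. For an index $p$ of level $d<n$ define

$$z(p)=z^\circ+\sum_{k=d+1}^{n}\varepsilon^{2(k-d)}\,p_k\,\delta(p_{<k}),$$

$$f_i(p)=\varepsilon^{3d}z_i(p),\qquad F_i(p)=\varepsilon^{6d}Q_i(z(p))+\varepsilon^{4d+2n}\varphi_i(p).$$

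For $p\in\{0,t\}$ put $f_i(p)=0$ and $F_i(p)=\varepsilon^{6n}\varphi_i(p)$. We claim that on every cell

$$\Gamma=\varepsilon^{2\ell(u)+2\ell(v)+2\ell(w)}\big(\theta+O(\varepsilon)\big). \tag{8}$$

On the four cells inside $\{0,t\}$ this is immediate. Take a cell of type $i$ with levels $d,d,j$, so that the exponent in (8) is $4d+2j$. The three terms of (7) that involve the deep index are $O(\varepsilon^{3d+3j})$, and $3d+3j\ge4d+2j+1$. The other three terms add up to

$$\varepsilon^{6d}E_i(z(p),z(q))+\varepsilon^{4d+2n}\big(\varphi_i(p)+\varphi_{i+1}(q)\big). \tag{9}$$

Both $z(p)$ and $z(q)$ are $z^\circ+O(\varepsilon^2)$. Since $p_{<j}=q_{<j}$,

$$z(p)-z(q)=\varepsilon^{2(j-d)}\big((p_j-q_j)\,\delta(p_{<j})+O(\varepsilon^2)\big).$$

As $E_i(z(q),z(q))=0$, the mean value theorem gives

$$E_i(z(p),z(q))=\varepsilon^{2(j-d)}\big((p_j-q_j)\,\omega_i(p_{<j})+O(\varepsilon^2)\big).$$

Thus the first term of (9) supplies the first term of (6). The second term of (9) supplies the second term of (6) when $j=n$, and is of higher order when $j<n$. This proves (8).

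Division by the power of $\varepsilon$ in (8) is a scaling. Letting $\varepsilon\to0$ shows that $\theta\in\mathcal T$. ∎

By Lemmas 2 and 3, every hyperbolic table is a limit of tables (5). Let $\mathbf A_l,\mathbf B_l,\mathbf C_l$ be the diagonal matrices with the entries $A_l(u),B_l(v),C_l(w)$. The computational procedure for the table (5) is

$$\mathbf y=\frac1N\sum_{l=1}^{3}\mathbf C_l\,\mathbf H_N\,\operatorname{diag}(\mathbf H_N\mathbf B_l\mathbf b)\,\mathbf H_N\,\mathbf A_l\,\mathbf x. \tag{10}$$

### 3.3. An exact algorithm

The exact algorithm processes many levels together. It uses the following way of applying one small matrix to many vectors.

**Lemma 4.** *Let $\mathbf M(b)=\sum_{a=1}^kb_a\mathbf M_a$ with constant $h\times h$ matrices $\mathbf M_a$. If $m\ge4^k$, then the products of $\mathbf M(b)$ with $m$ vectors can be computed by a bilinear algorithm with at most $6hm$ multiplications.*

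*Proof.* The forms of degree $k$ in $z_1,\dots,z_k$ make up a space of dimension $m_0=\binom{2k-1}{k}\le4^k$. For degree $k+1$ the dimension is $\binom{2k}{k+1}\le2m_0$. Use $m_0$ input vectors as the coefficients of a vector $X$ of $h$ forms of degree $k$. With $\beta=\sum b_az_a$ and $K=\sum\mathbf M_a\,\partial/\partial z_a$, the product rule gives

$$\mathbf M(b)X=K(\beta X)-\beta\,(KX).$$

The operator $K$ involves only constants. A $D$-dimensional space of polynomials admits interpolation from $D$ suitable points. Evaluation and interpolation therefore yield $\beta X$ with at most $2hm_0$ multiplications and $\beta(KX)$ with $hm_0$ multiplications. We repeat this for $\lceil m/m_0\rceil\le2m/m_0$ groups of vectors. ∎

We work at first over $\mathbb C$. There $\gamma_i^{u_iv_i}=(\sqrt{\gamma_i})^{u_i+v_i-w_i}$ is a scaling, so every Cayley–Dickson table is a scaled copy of $\tau$. Put $P(r,s)=\pi_{\ell(r)}(s)$ for $r\ne0$, and $P(0,s)=0$. On cells with nonzero indices,

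$$\tau(u,v)=P(u,v)+P(v,w)+P(w,u). \tag{11}$$

Indeed, if $r$ is the deep index, then $P(p,q)=-1$, $P(q,r)=1$ and $P(r,p)=\pi_j(p)$, so Lemma 1 applies.

At most $6N$ cells contain $0$ or $t$, and each can be corrected with one multiplication. The three terms of (11) define trilinear forms that differ by a cyclic permutation of the arguments, and hence have the same rank. It is therefore enough to compute

$$y_w=\sum_{v\ne0}\pi_{\ell(v)}(w)\,b_v\,x_{v\oplus w}. \tag{12}$$

Consider the part of (12) with $a<\ell(v)\le a+g$. Split each index into its first $a$ bits, its next $g$ bits and the rest. Then $v=(0,v',v'')$ with $v'\ne0$, and $w=(w^\circ,w',w'')$. The sign in (12) equals $\pi_a(w^\circ)\,\pi_{\ell(v')}(w')$.

This sign does not involve the last group of bits. A Hadamard transform in those bits therefore splits the computation into $2^{n-a-g}$ independent problems. Up to the output signs $\pi_a(w^\circ)$, each problem applies one $2^g\times2^g$ matrix, linear in $2^g-1$ variables, to $2^a$ vectors.

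If $g=1$, direct evaluation of all these problems takes $N$ multiplications. If $2^{g+1}\le a$, Lemma 4 applies, and the whole group of $g$ levels takes at most $6N$ multiplications.

### 3.4. The original eight-dimensional case

In (3), pair every index $u$ with $u'=u\oplus5$. This divides the table into sixteen $2\times2$ subtables. Reverse the four signs $\sigma(4,2)$, $\sigma(4,3)$, $\sigma(2,4)$, $\sigma(3,4)$. Inspection of (3) shows that every subtable then has sign product $+1$.

The subtable with rows $u,u'$ and columns $v,v'$ contributes to $y_w\pm y_{w'}$, where $w=u\oplus v$, the bilinear form with the matrix

$$\begin{bmatrix}\sigma(u,v)&\pm\sigma(u,v')\\ \pm\sigma(u',v)&\sigma(u',v')\end{bmatrix}.$$

This matrix has rank one. Hence the contribution is a single product $\pm(x_u\pm x_{u'})(b_v\pm b_{v'})$ with suitable signs.

The algorithm forms the sums and differences of paired inputs, accumulates the eight quantities $y_w\pm y_{w'}$, and recovers the $y_w$ from them. It then restores the four reversed signs with terms $\pm2x_ub_v$.

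## 4. Estimation of computational complexity

*Proof of Theorem 1.* Each summand of (10) contains $N$ multiplications of data by data. This gives $3N$ for hyperbolic tables.

For a general Cayley–Dickson table, apply Lemma 3 to $\tau$ and use (4). Each of the three terms becomes a scaled product in the commutative algebra

$$\mathbb R[z_1,\dots,z_n]/(z_1^2-\gamma_1,\dots,z_n^2-\gamma_n).$$

This algebra is isomorphic to $\mathbb R^N$ if all $\gamma_i=1$, and to $\mathbb C^{N/2}$ otherwise. A complex product takes three real multiplications, so each term takes at most $3N/2$. ∎

Procedure (10) also contains $9N$ multiplications by constants and $9N\log_2N+2N$ additions. The number of multiplications thus stays linear even when the constants are counted.

For comparison, Lemley's exact bound for $\gamma_1=\dots=\gamma_n=-1$ and $n\ge4$ is $(36n-69)2^{n-3}+10$ [6, Corollary 3.6]. At $N=32$ and $N=1024$ it equals 454 and 37258. The approximate bound $9N/2$ equals 144 and 4608.

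*Proof of Theorem 2.* We may assume $n\ge16$. Put $a_0=\lceil\sqrt n\,\rceil$ and $g=\lfloor\log_2a_0\rfloor-1$. In (12), process the first $a_0$ levels one at a time and the others in groups of at most $g$ levels. The condition $2^{g+1}\le a$ holds for all these groups. By Section 3.3, the complex rank of the table is at most

$$3N\big(a_0+6\lceil n/g\rceil\big)+6N=O(Nn/\log n).$$

Replacing each complex product by three real products multiplies this number by at most 3. ∎

*Proof of Theorem 3.* We use the Koszul bound of Landsberg and Ottaviani [11, Theorem 2.1]. Let a bilinear map have the slices $\mathbf R_1,\dots,\mathbf R_k$ with $k=2h+1$, and let $\xi_1,\dots,\xi_k$ be a basis of $\mathbb R^k$. The bound states that the border rank is at least $\operatorname{rank}\Phi/\binom{2h}{h}$, where

$$\Phi:\mathbb R^N\otimes\Lambda^h\mathbb R^k\to\mathbb R^N\otimes\Lambda^{h+1}\mathbb R^k,\qquad \Phi(x\otimes\zeta)=\sum_j\mathbf R_jx\otimes(\xi_j\wedge\zeta).$$

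Let $k$ be the largest odd number not exceeding $n-1$. Set $b_v=0$ unless $v=2^{j-1}$ with $j\le k$. This does not increase the border rank. The table in the proof of Lemma 1 gives $\tau(u,2^{j-1})=-\pi_j(u)$ for every $u$. For a Cayley–Dickson table, after sign changes of the inputs, the slices are therefore

$$\mathbf R_je_u=\pi_j(u)\,\gamma_j^{u_j}\,e_{u\oplus2^{j-1}}.$$

These matrices are invertible and anticommute in pairs.

For $S\subseteq\{1,\dots,k\}$ let $\mathbf R_S$ and $\xi_S$ be the products taken in increasing order. The signs produced by reordering the two products cancel, so

$$\Phi(\mathbf R_Sx\otimes\xi_S)=\sum_{j\notin S}\mathbf R_{S\cup\{j\}}x\otimes\xi_{S\cup\{j\}}.$$

Thus $\Phi$ is equivalent to $N$ copies of the inclusion matrix between the $h$-subsets and the $(h+1)$-subsets of a $(2h+1)$-set. That matrix is nonsingular [12], and so $\operatorname{rank}\Phi=N\binom kh$.

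For a hyperbolic table, the chosen slices can differ from the Cayley–Dickson slices only in row $t$ and column $t$. This lowers the rank of $\Phi$ by at most $2\binom kh$. In both cases

$$\underline R(\sigma)\ge(N-2)\binom{2h+1}{h}\Big/\binom{2h}{h}=\Big(2-\frac2{k+1}\Big)(N-2),$$

and $k+1\ge n-1$. ∎

*Proof of Proposition 4.* The algorithm of Section 3.4 uses $16\cdot2+4=36$ multiplications. It uses 16 additions on the inputs, $8\cdot3=24$ for accumulation, 8 for recovering the outputs and 4 for the corrections, which is 52 in all. ∎

## 5. Conclusion

For the hyperbolic octonions and their $N$-dimensional analogues, three scaled Hadamard factorizations approximate the product with $3N$ real multiplications. No approximate bilinear algorithm can use fewer than $(2-o(1))N$. For $N=8$ the approximate count is 24. A separate exact algorithm for $N=8$ uses more multiplications than [1], but needs 88 operations in total instead of 118, and fewer additions than the direct method.

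Theorems 1 and 2 concern the number of multiplications rather than running time. The constants in (10) become unbounded as the error tends to zero, so long words are required. The exact algorithm of Theorem 2 gains only for very large $N$. It remains open whether $O(N)$ multiplications suffice for exact computation, and where the optimal approximate count lies between $(2-o(1))N$ and $3N$.
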